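# The Number of Scales in Multiscale Neural Networks for Green's Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks (NNs) with two scales have been proposed for learning Green's functions. We ask what each additional scale gains, and when two are enough. For localized neurons with $K$ scales and polynomially bounded weights, we determine, up to logarithmic factors, the worst-case network size needed for accuracy $\delta$ in the $L^2$ operator norm. The answer depends on $K$, the dimension $d$, and the box dimension of the boundary. For arbitrary planar open sets it is $\delta^{-2^K/(2^K-1)}$. On Lipschitz domains with $d=2,3$, two scales reach the best possible order $\delta^{-d/2}$. To reach this order on all domains with $(d-1)$-dimensional boundary takes exactly three scales in the plane and exactly six in space. We also show that shallow tanh networks need $\delta^{-d+o(1)}$ neurons on general open sets, however many scales they use.

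**Key words.** Green's function, multiscale neural networks, nonlinear approximation, rough domains, lower bounds

**AMS subject classifications.** 41A25, 65N80, 68T07

## 1. Introduction

A neural network trained to represent the Green's function of a linear partial differential equation (PDE) can be reused for every source term. The price is that the target is singular and depends on twice as many variables as the solution. The architecture therefore has a large effect on the size of the network.

We consider the Dirichlet problem
$$
\mathcal Lu:=-\nabla\cdot(A\nabla u)=f\ \text{ in }\Omega,\qquad u\in H^1_0(\Omega),\tag{1.1}
$$
on an open set $\Omega\subset Q=(0,1)^d$, $d\ge2$. We write $G$ for both the Green's function and the solution operator. A kernel $\phi$ has *accuracy* $\delta$ if
$$
\Big\|Gf-\int_\Omega\phi(\cdot,y)f(y)\,dy\Big\|_{L^2(\Omega)}\le\delta\|f\|_{L^2(\Omega)}\quad\text{for all }f.
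$$
We measure the error in $L^2$ because we want bounds that are uniform in $\Omega$. As $\Omega$ varies, the solutions are not precompact in $H^1$ [8].

Several methods exploit the structure of $G$. In [20], the point source is replaced by a Gaussian and the domain is decomposed. In [15], the fundamental solution is subtracted, and [6] proves rates for such a splitting on analytic domains. In [3], off-diagonal low rank is used to bound the amount of training data. Hao, Li, Xi, Xu and Yang [14], building on multiscale NNs such as [16], add a network of scale $\varepsilon$ to one of scale $1$. They bound its size on a general open set under Barron-type hypotheses, and they note that more scales could be used. This raises the question studied here: *how does the necessary size depend on the number of scales?*

The question has content only if the widths of the neurons are confined to $K$ bands, since otherwise a scale can be absorbed into the weights. We study networks
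$$
\phi(x,y)=\sum_{i=1}^n c_i(y)\,g\Big(\frac{x-a_i}{r_i}\Big),\qquad r_i\in\bigcup_{k=1}^K[\varepsilon_k,B\varepsilon_k],\tag{1.2}
$$
where $B$ is a constant and $g$ is a localized activation function, such as $e^{-|x|^2}$ or $1-\tanh|x|^2$. The scales and centers may depend on the problem and on $\delta$. Our lower bound allows arbitrary functions $c_i$ of polynomial size. In our upper bound the $c_i$ are computed from the same neurons by sparse linear layers. The ridge neurons analyzed in [14] are treated separately.

The closest earlier results are of two kinds. Hierarchical matrices [1] and sparse Cholesky factors [19] compress $G$ even for rough coefficients. With a uniform piecewise polynomial basis, they give size $\delta^{-d}$ up to logarithms; see the discussion in [7]. Adaptive wavelet approximation of solutions on Lipschitz domains is studied in [9, 10], and [13] transfers wavelet rates to Gaussians. These adaptive results use an unbounded number of scales. We know of no earlier sharp trade-off between size and number of scales for Green's functions.

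This paper makes three contributions.

- For Lipschitz coefficients and boundaries of box dimension $D\in[d-1,d]$, we construct networks with $\delta^{-\gamma_K}$ neurons and parameters, up to logarithms, for an explicit exponent $\gamma_K$ (Theorem 3.5). For each $D$, a single connected domain shows that this is optimal for every $K$ (Theorem 3.9). With no assumption on $\Omega$,
$$
\gamma_K=\frac d2\Big(1+\frac1{1+(4/d)+\dots+(4/d)^{K-1}}\Big).\tag{1.3}
$$
- For $d=2,3$, we show that $K$ scales reach the order $\delta^{-d/2}$ on this class if and only if $(d-D)(4/d)^{K-2}\ge d$. For arbitrary open sets, the necessary number of scales grows like $\log\log(1/\delta)$ (Corollary 3.10). On Lipschitz domains, two scales suffice (Proposition 3.6).
- For shallow tanh networks with unrestricted scales, we prove that the worst-case exponent is $d$, which equals $\gamma_1$ (Theorem 4.1). The upper bound needs no Barron-type hypothesis and no regularity of $A$ or $\Omega$.

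Section 2 collects the tools. Section 3 treats the networks (1.2), Section 4 treats ridge networks, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notations

1. The accuracy $\delta$ is sufficiently small, and $\ell=\lceil\log(1/\delta)\rceil$.
2. Constants $c,C$, and the threshold for $\delta$, may depend on $d,D,g,B$ and the constant $\Lambda$ below. They never depend on $K$.
3. We write $X\lessapprox Y$ if $X\le\ell^CY$. A quantity is *negligible* if it is $O(\delta^N)$ for every $N$.
4. Functions on $\Omega$ are extended by zero. We write $\|\cdot\|$ for the $L^2$ norm and for the associated operator norm.
5. $\Phi$ is the fundamental solution of $-\Delta$. For $d=2$ we take $\Phi(x)=\frac1{2\pi}\log(2/|x|)$, so that $\Phi(x-y)>0$ on $Q\times Q$. We write $\Phi(b)$ for its value on $|x|=b$.

### 2.2. Wavelets and polynomials

We use the tensor product basis built from the band-limited wavelets of [12]. It is an orthonormal basis of $L^2(\mathbb R^d)$ of the form
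$$
\psi_I=r^{-d/2}\psi^e\big((\cdot-x_I)/r\big),\qquad r\in\{1,\tfrac12,\tfrac14,\dots\},\quad x_I\in r\mathbb Z^d,
$$
with finitely many generators $\psi^e$. We call $r$ the size of $I$. Each $\widehat{\psi^e}$ is compactly supported and of Gevrey class 2. It vanishes near the origin, except for the scaling function, which occurs only at $r=1$.

This class of Fourier transforms is stable under multiplication by analytic functions. The corresponding functions and their gradients are $O(e^{-c|x|^{1/2}})$, so they are negligible for $|x|\ge\ell^3$.

For the lower bound, put
$$
\square=[-1,1]^d,\qquad \tau=\ell^{-2d-3},\qquad\kappa=\tau^d/\ell .
$$

**Definition 2.1.** A function $U$ is a *spike* if $\|U\|_{L^1(\square)}\le C$, and $U(z)-U(z')\ge c$ whenever $|z|<\tau$ and $3\tau<|z'|<4\tau$.

**Lemma 2.2.** *Let $U$ be a spike, $p$ a polynomial of degree at most $\ell$, and $E\subset\square$ a set with $|E|\le\kappa$. Then $\|U-p\|_{L^1(\square\setminus E)}\ge\kappa$.*

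*Proof.* The inequalities of Nikolskii and Markov [11, Chapter 4], applied in each variable, give
$$
\|p\|_{L^\infty(\square)}\le C\ell^{2d}\|p\|_{L^1(\square)},\qquad \|\nabla p\|_{L^\infty(\square)}\le C\ell^2\|p\|_{L^\infty(\square)}.
$$
By the first, $E$ carries at most half of $\|p\|_{L^1(\square)}$. If the lemma fails, then $\|p\|_{L^1(\square)}\le C$, so $p$ oscillates by at most $C/\ell$ on $\{|z|<4\tau\}$. The ball and the shell in Definition 2.1 both have measure at least $c\tau^d$ outside $E$. Each therefore contains a point where $|U-p|\le C/\ell$. This contradicts the definition. ∎

### 2.3. The Dirichlet problem on a general open set

Throughout, $A$ is a measurable symmetric matrix field on $\mathbb R^d$ with eigenvalues in $[\Lambda^{-1},\Lambda]$. Then $G$ is self-adjoint, and it maps $H^{-1}(\mathbb R^d)$ to $H^1(\mathbb R^d)$ with norm at most $C$, uniformly in $\Omega$.

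**Assumption 2.3.** $A$ is $\Lambda$-Lipschitz. For some $D\in[d-1,d]$ and all $r\le1$, the boundary $\partial\Omega$ can be covered by $\Lambda r^{-D}$ balls of radius $r$.

For $D=d$ and $\Lambda$ large, this places no condition on $\Omega$. We begin with a standard form of Kato's inequality (cf. [4]).

**Lemma 2.4.** *For $f\in L^\infty(\Omega)$, the distribution $\mu_f=f-\mathcal L(Gf)$ on $\mathbb R^d$ is a measure supported on $\partial\Omega$. If $f\ge0$, then $\mu_f\ge0$ and its mass is $\int f$. If $\chi,\omega$ are continuous and $|\chi|\le\omega$, then*
$$
|\mu_f(\chi)|^2\le\mu_1(\omega)\,\mu_{f^2}(\omega).\tag{2.1}
$$

*Proof.* Let $f\ge0$, so that $u=Gf\ge0$, and let $0\le\varphi\in C_c^\infty(\mathbb R^d)$. Test (1.1) with $\varphi\min(Nu,1)$ and drop a nonnegative term. This gives
$$
\int\min(Nu,1)\,A\nabla u\cdot\nabla\varphi\le\int f\varphi .
$$
Since $\nabla u=0$ a.e. on $\{u=0\}$, letting $N\to\infty$ gives $\mu_f\ge0$. Clearly $\mu_f$ vanishes in $\Omega$ and outside $\overline\Omega$. Taking $\varphi=1$ near $\overline Q$ gives the mass.

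For general $f$, linearity and positivity give $2|\mu_f|\le2\mu_{|f|}\le t\mu_1+t^{-1}\mu_{f^2}$ for all $t>0$. Integrate $\omega$ and minimize over $t$. ∎

By (2.1), one refinement pattern, determined by $\mu_1$, serves all sources at once. The idea of refining where a measure is large goes back to [2]. Define
$$
M_\eta(r)=\min\{r^{4-d}\eta^{-2},\ r^{-D}\}.
$$

**Proposition 2.5.** *Let Assumption 2.3 hold, and let $\eta=\delta/\ell$. There is a set $\mathcal I$ of wavelets of sizes $r\ge\eta$ whose orthogonal projection $\Pi$ satisfies $\|(1-\Pi)G\|\le\delta/8$. The number of its elements of size $r$ is $\lessapprox r^{-d}$, and it is $\lessapprox M_\eta(r)$ if $r<\sqrt\eta$.*

*Proof.* By density we may take $f$ bounded, with $\|f\|=1$. Let $u=Gf$. We bound the sum of $|\langle u,\psi_I\rangle|^2$ over the discarded wavelets.

Discard all sizes $r<\eta$. These wavelets have spectrum in $\{|\xi|\ge c/\eta\}$, so they contribute at most $C\eta^2\|\nabla u\|^2\le C\eta^2$. For $r\ge\sqrt\eta$, keep the wavelets with $\operatorname{dist}(x_I,Q)\le r\ell^3$. The others contribute a negligible amount.

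Now let $\eta\le r<\sqrt\eta$. Solve $-\nabla\cdot(A(x_I)\nabla\chi_I)=\psi_I$ by the Fourier transform. Then
$$
\langle u,\psi_I\rangle=\int f\chi_I+\int\big(A(x_I)-A\big)\nabla u\cdot\nabla\chi_I-\mu_f(\chi_I).\tag{2.2}
$$
Put $\omega_I=(1+|x-x_I|/r)^{-d-1}$. By Section 2.2 and the Lipschitz bound on $A$,
$$
|\chi_I|+|A(x_I)-A|\,|\nabla\chi_I|\le Cr^{2-d/2}\omega_I,\qquad\int\omega_I\le Cr^d,\qquad\sum_{I\text{ of size }r}\omega_I\le C .
$$
By the Cauchy–Schwarz inequality, the squares of the first two terms of (2.2), summed over all $I$ of size $r$, are at most $Cr^4\le C\eta^2$.

Keep $I$ if both
$$
\operatorname{dist}(x_I,\partial\Omega)\le r\ell^3\quad\text{and}\quad r^{4-d}\mu_1(\omega_I)>\eta^2 .
$$
The first condition holds for $\lessapprox r^{-D}$ indices. The second holds for at most $Cr^{4-d}\eta^{-2}$, because $\mu_1$ has mass at most $1$.

The indices that fail the first condition contribute negligibly to $\sum|\mu_f(\chi_I)|^2$. By (2.1), those that fail the second contribute at most $C\eta^2\sum_I\mu_{f^2}(\omega_I)\le C\eta^2$. There are $O(\ell)$ sizes, so $\|(1-\Pi)u\|^2\le C\ell\eta^2\le\delta^2/64$. ∎

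The next lemma is the argument of Bebendorf and Hackbusch [1]. We include the proof to show that it needs no regularity of $\Omega$.

**Lemma 2.6.** *There is an operator $G_0=\sum_\alpha p_\alpha\otimes q_\alpha$ with $\|G-G_0\|\le\delta/4$ and $\|p_\alpha\|,\|q_\alpha\|\le C$. Each $p_\alpha$ and each $q_\alpha$ is supported in a dyadic subcube of $Q$ of side at least $s_0\asymp\sqrt\delta/\ell^2$, and each cube is used $\lessapprox1$ times.*

*Proof.* Partition $Q\times Q$ into products $P\times P'$ of dyadic cubes of equal side $s\ge s_0$. Either $P,P'$ do not touch but their parents do, or they touch and $s=s_0$. Each cube occurs $O(1)$ times. Let $f$ be supported in $P'$, and let $u=Gf$.

In the first case, take equally spaced concentric cubes $P=P_0\subset\dots\subset P_{\ell^2}=3P$. Since $f=0$ in $3P$, testing (1.1) with $\zeta^2u$ for a cutoff $\zeta$ gives
$$
\|\nabla u\|_{L^2(P_i)}\le C\ell^2s^{-1}\|u\|_{L^2(P_{i+1})}.
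$$
Divide $3P$ into cells of side $s/(N\ell^2)$, where $N$ is a large fixed integer. If $u$ has mean zero on every cell, Poincaré's inequality gives $\|u\|_{L^2(P_i)}\le\frac12\|u\|_{L^2(P_{i+1})}$. Hence $1_PG1_{P'}$ has norm at most $C2^{-\ell^2}$ on a subspace of codimension $\lessapprox1$. Replace this block by its restriction to the orthogonal complement of that subspace.

In the second case, the Hölder and Sobolev inequalities give $\|v\|_{L^2(P)}\le Cs_0\ell\|\nabla v\|$ for $v\in H_0^1(Q)$. For $d=2$, this uses $\|v\|_{L^\ell}\le C\ell\|\nabla v\|$. Applying the bound on $P'$ in the energy estimate, and then on $P$, gives $\|1_PG1_{P'}\|\le Cs_0^2\ell^2$. The sum of all these blocks has norm at most $C\delta/\ell^2$, and we drop it. ∎

## 3. Neural Networks with $K$ Scales

### 3.1. Activation functions and the exponent $\gamma_K$

**Assumption 3.1.** The function $g:\mathbb R^d\to\mathbb R$ has $\int g\ne0$. It extends holomorphically to a tube $\{|\operatorname{Im}x|<c\}$, where $|g(x)|\le Ce^{-c|\operatorname{Re}x|}$.

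**Definition 3.2.** Fix a constant $B\ge B_0(d)$, with $B_0(d)$ large. Let $n_K(\delta)$ be the least $n$ for which some network (1.2) with $\|c_i\|_{L^2(\Omega)}\le\delta^{-B}$ has accuracy $\delta$.

As in [13], we replace wavelets by sums of neurons. The next lemma records the cost of using a scale finer than the wavelet.

**Lemma 3.3.** *There is $c_0>0$ with the following property. If $I$ has size $r$ and $\delta^2\le\varepsilon\le c_0r$, then $\psi_I$ is, up to a negligible $L^2$ error, a combination of $\lessapprox(r/\varepsilon)^d$ neurons $g((x-a)/\varepsilon)$, with coefficients at most $Cr^{-d/2}$.*

*Proof.* By translation and scaling, take $x_I=0$ and $r=1$. The function $\hat g$ is analytic, decays exponentially, and is nonzero near $0$. For $c_0$ small we may therefore define $b$ by $\hat b(\xi)=\hat\psi_I(\xi)/\hat g(\varepsilon\xi)$, and $|b(x)|\le Ce^{-c|x|^{1/2}}$ uniformly in $\varepsilon$. By Poisson summation, the Fourier transform of
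$$
\ell^{-2d}\sum_{a\in\varepsilon\ell^{-2}\mathbb Z^d}b(a)\,g\big((x-a)/\varepsilon\big)
$$
is $\hat g(\varepsilon\xi)\sum_{j\in\mathbb Z^d}\hat b(\xi+2\pi\ell^2j/\varepsilon)$. The term $j=0$ is $\hat\psi_I$, and the others have norm $O(e^{-c\ell^2|j|})$. Finally, the neurons with $|a|>\ell^3$ have a negligible sum. ∎

**Definition 3.4.** For $\gamma\in\mathbb R$, set
$$
t_1=\frac\gamma d,\qquad t_{k+1}=\frac{\gamma+\max\{4t_k-2,\ (d-D)t_k\}}d .\tag{3.1}
$$
Let $\gamma_K$ be the least $\gamma\ge d/2$ for which $t_K\ge1$.

The map $t_k\mapsto t_{k+1}$ is nondecreasing, and $t_2\ge t_1$ when $\gamma\ge0$. Hence the sequence $(t_k)$ is then nondecreasing, and $\gamma_K\le\gamma_1=d$. Increasing $\gamma$ by $d\vartheta$ increases every $t_k$ by at least $\vartheta$. In terms of $\rho_k=\eta^{t_k}$, the recursion reads
$$
\rho_1^{-d}=\eta^{-\gamma},\qquad M_\eta(\rho_k)\,(\rho_k/\rho_{k+1})^d=\eta^{-\gamma}.\tag{3.2}
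$$

### 3.2. Approximation property

**Theorem 3.5.** *Under Assumptions 2.3 and 3.1, $n_K(\delta)\lessapprox\delta^{-\gamma_K}$, uniformly in $K$, $A$ and $\Omega$. The network can be chosen as*
$$
\phi(x,y)=\big(\mathbf{US}\,\mathbf g(x)\big)\cdot\big(\mathbf{VS}\,\mathbf g(y)\big),
$$
*where $\mathbf g$ is the vector of neurons and the matrices $\mathbf S,\mathbf U,\mathbf V$ have $\lessapprox\delta^{-\gamma_K}$ nonzero entries.*

*Proof.* Let $\gamma=\gamma_K$ and $\eta=\delta/\ell$. By Proposition 2.5, Lemma 2.6 and the self-adjointness of $G$,
$$
\|G-\Pi G_0\Pi\|\le2\|(1-\Pi)G\|+\|G-G_0\|\le\delta/2 .
$$

Choose the scales $\varepsilon_k=c_0\max(\rho_k,\eta)$, and note that $\rho_K\le\eta$. We expand each wavelet of $\mathcal I$ by Lemma 3.3.

- For a size $r\ge\rho_1$, use the scale $\varepsilon_1$. All wavelets of this size together need $\lessapprox r^{-d}(r/\rho_1)^d=\eta^{-\gamma}$ neurons.
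- For $\rho_{k+1}\le r<\rho_k$, use the scale $\varepsilon_{k+1}$. Here $r<\sqrt\eta$, so we need $\lessapprox M_\eta(r)(r/\rho_{k+1})^d$ neurons. Since $r^dM_\eta(r)$ is nondecreasing, (3.2) bounds this by $\eta^{-\gamma}$.

There are $O(\ell)$ sizes. Thus $(\psi_I)_{I\in\mathcal I}=\mathbf{Sg}$ up to a negligible error. The length of $\mathbf g$, the number of nonzero entries of $\mathbf S$, and $|\mathcal I|$ are all $\lessapprox\delta^{-\gamma}$.

Next, $\Pi G_0\Pi=\sum_\alpha\Pi p_\alpha\otimes\Pi q_\alpha$. Put $\mathbf U_{\alpha I}=\langle p_\alpha,\psi_I\rangle$ if $x_I$ lies within $r\ell^3$ of the cube of $p_\alpha$, and $\mathbf U_{\alpha I}=0$ otherwise. The omitted entries are negligible. Define $\mathbf V$ in the same way from $q_\alpha$.

To count the entries, fix a wavelet size $r$ and a cube side $s$. If $r\le s$, each wavelet is paired with $\lessapprox1$ cubes. If $r>s$, each cube is paired with $\lessapprox1$ wavelets. So $\mathbf U$ and $\mathbf V$ have $\lessapprox|\mathcal I|+s_0^{-d}\lessapprox\delta^{-\gamma}$ nonzero entries. All entries and dimensions are bounded by powers of $1/\delta$ that depend only on $d$, which gives the bound on $c_i$. ∎

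On Lipschitz domains the finest sizes can be omitted.

**Proposition 3.6.** *Let $d\in\{2,3\}$, and let both $A$ and the domain $\Omega$ be Lipschitz. Then $n_2(\delta)\lessapprox\delta^{-d/2}$, with constants depending on $\Omega$.*

*Proof.* By Nečas's theorem [17, Theorem 4.24], the conormal derivative of $Gf$ lies in $L^2(\partial\Omega)$, with norm at most $C\|f\|$. Thus $\mu_f$ has such a density with respect to surface measure. Since $\int_{\partial\Omega}\omega_I\le Cr^{d-1}$, the sum of $|\mu_f(\chi_I)|^2$ over all $I$ of size $r$ is at most $Cr^3\|f\|^2$.

We may therefore discard all sizes $r<\eta^{2/3}$ in Proposition 2.5. The proof of Theorem 3.5 then requires only $t_K\ge2/3$. For $D=d-1$ and $\gamma=d/2$, we have $t_2=\frac12+\frac1{2d}\ge\frac23$. ∎

The order $\delta^{-d/2}$ cannot be improved on any nonempty domain. Indeed, (1.2) has rank at most $n$, and the $n$th eigenvalue of $G$ is at least $c_\Omega n^{-2/d}$.

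### 3.3. Optimality of the exponent

Suppose that a solution has many features of size $r$. Wider neurons cannot resolve them, and narrower neurons must fill their total volume. The next lemma makes this precise.

**Lemma 3.7.** *Let a network as in Definition 3.2 have accuracy $\delta$ and $n\le\delta^{-d}$. Let $u=Gf$ with $\|f\|\le1$, let $\delta\le r\le1$, and put $\varrho=r\ell^{-5}$. Suppose that $Q$ contains $m$ disjoint cubes $Q_a=a+\varrho\square$ with $|Q_a\setminus\Omega|\le\kappa\varrho^d/2$, on which*
$$
u(a+\varrho z)=p_a(z)+h_aU_a(z)+\text{negligible}.
$$
*Here $p_a$ is a polynomial of degree at most $\ell$, $U_a$ is a spike, and $|h_a|\ge h$, where*
$$
h^2m\varrho^d\ge\ell\,\delta^2/\kappa^2.\tag{3.3}
$$
*Then some scale satisfies $\varepsilon_k<r$ and $n\varepsilon_k^d\gtrapprox mr^d$.*

*Proof.* The function $F=\int\phi(\cdot,y)f(y)\,dy$ is a combination of the neurons with coefficients at most $\delta^{-B}$. By Cauchy's estimates, a neuron with $r_i\ge r$ differs on $Q_a$ from its Taylor polynomial of degree $\ell$ by at most $(C\varrho/r)^\ell$, which is negligible. The neurons with $r_i<r$ are negligible outside the union $E$ of the balls with centers $a_i$ and radii $\ell^2r_i$.

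Suppose that $|E|\le m\kappa\varrho^d/4$. Then at least half of the cubes satisfy $|E\cap Q_a|\le\kappa\varrho^d/2$. On each of these, apply Lemma 2.2, with the exceptional set obtained by rescaling $(E\cap Q_a)\cup(Q_a\setminus\Omega)$. By (3.3), $h\ge\delta$, so the negligible errors can be absorbed. We obtain
$$
\|u-F\|_{L^2(Q_a\cap\Omega)}\ge c\,h\kappa\varrho^{d/2}.
$$
Summing the squares gives $\|u-F\|^2_{L^2(\Omega)}\ge c\ell\delta^2$, a contradiction.

Hence $|E|\gtrapprox mr^d$, so some $r_i<r$ satisfies $nr_i^d\gtrapprox mr^d$. Take the band that contains this $r_i$. ∎

We now construct the hard domain. It is a cube with clusters of small holes, whose radii are close to the critical radii of Cioranescu and Murat [8]. Let $x_*$ be the center of $Q$, and let $\theta=2^{-d/D}\le\frac12$. For $j\ge j_0$, with $j_0$ a large constant, put
$$
Z_j=\Big\{x_*+j^{-1}e_1+j^{-3}\sum_{i=1}^j\theta^i\sigma_i:\ \sigma_i\in\{0,1\}^d\Big\},\qquad R_j=\tfrac13j^{-3}\theta^j,\qquad q_j=j^{-4d}2^{-dj}.
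$$
The set $Z_j$ has $2^{dj}$ points, at mutual distance at least $3R_j$. Define $b_j$ by $q_j\Phi(b_j)=1$. Since $D>d-2$, we have $b_j/R_j\to0$. Let $\Omega_D$ be $Q$ with the point $x_*$ and all the closed balls $\{|x-a|\le b_j\}$, $a\in Z_j$, removed. The balls are disjoint and accumulate only at $x_*$, so $\Omega_D$ is open and connected.

**Lemma 3.8.** *The domain $\Omega_D$ satisfies the covering condition of Assumption 2.3. Let $\mathcal L=-\Delta$, $u=G1$ and $a\in Z_j$. Then*
$$
u=v_a-\Phi*\nu_a\quad\text{on }\{|x-a|\le R_j\},
$$
*where $-\Delta v_a=1$, $|v_a|\le CR_j^{-d}$, and $\nu_a$ is a positive measure on $\{|x-a|\le b_j\}$ of mass $|\nu_a|\ge cq_j$.*

*Proof.* Group the points of $Z_j$ by their first $i$ digits, for $0\le i\le j$. This shows that $Z_j$ is covered by $C\theta^{-iD}$ balls of radius $j^{-3}\theta^i$. It also shows that any ball of this radius contains at most $C2^{dj}\theta^{iD}$ points of $Z_j$.

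We cover the boundary at a scale $r$. The faces of $Q$ need $Cr^{1-d}$ balls. The clusters with $j^{-3}\le r$ lie within $Cr$ of a segment and need $Cr^{-1}$ balls in total. Each other cluster needs $C(j^3r)^{-D}$ balls if $b_j\le r$, and $C2^{dj}(b_j/r)^{d-1}$ balls otherwise. Since $\sum_j2^{dj}b_j^{d-1}<\infty$, the total is at most $Cr^{-D}$.

Let $w$ solve $-\Delta w=1$ in $Q$ with zero boundary values, so that $0\le w\le1$. Put
$$
W=\sum_{j\ge j_0}q_j\sum_{a\in Z_j}\Phi(\cdot-a).
$$
The function $w-u$ is bounded and harmonic in $\Omega_D$. It vanishes on $\partial Q$ and is at most $1\le W$ on the boundary of every hole. The remaining boundary point $x_*$ is polar, so the maximum principle gives $u\ge w-W$.

Let $|x-a|=R_j$. Using $\Phi(z)\le C|z|^{3/2-d}$, the cluster $Z_j$ contributes to $W(x)$ at most
$$
Cq_j\sum_{i=0}^j2^{dj}\theta^{iD}(j^{-3}\theta^i)^{3/2-d}\le Cj^{-d}.
$$
Any other cluster $Z_{j'}$ is at distance at least $c(j')^{-2}$ and contributes at most $C(j')^{-2d}$. Hence $W(x)\le C/j_0$. Since $w(x_*)>0$, we get $u(x)\ge c$ when $j_0$ is large.

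Let $\nu_a$ be the restriction of $\mu_1$ to $\{|x-a|=b_j\}$, plus Lebesgue measure on the hole. Then $v_a=u+\Phi*\nu_a$ satisfies $-\Delta v_a=1$ for $|x-a|<2R_j$. Since $|\nu_a|\le2$, we have $c\le v_a\le CR_j^{-d}$ on $|x-a|=R_j$, and the same bounds follow inside. Finally, $u=0$ near $a$, so
$$
c\le(\Phi*\nu_a)(a)\le|\nu_a|\,\Phi(b_j)+\int_{|z|<b_j}\Phi .
$$
The last integral tends to zero with $b_j$. Therefore $|\nu_a|\ge cq_j$. ∎

**Theorem 3.9.** *Let Assumption 3.1 hold, and let $D\in[d-1,d]$. For the Laplacian on $\Omega_D$, we have $n_K(\delta)\gtrapprox\delta^{-\gamma_K}$, uniformly in $K$.*

*Proof.* Consider a network of accuracy $\delta$. We may assume $n\le\delta^{-d}$. In this proof $\eta=\delta\ell^{C_1}$, with $C_1$ large. The powers of $\ell$ hidden in Steps 1 and 2 do not depend on $C_1$.

*Step 1: the interior forces a first scale.* Let $r=\sqrt\eta$, and place $m\asymp r^{-d}$ disjoint cubes $Q_a$ in a fixed ball contained in $\Omega_D$. Let $\beta$ be smooth, supported in $\{|z|<2\}$, and equal to $1$ on $\{|z|\le1\}$. Then $\beta(z/\tau)$ is a spike. Put
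$$
u=h\sum_a\beta\Big(\frac{x-a}{\tau\varrho}\Big),\qquad h=c(\tau\varrho)^2 .
$$
Then $u=Gf$ with $f=-\Delta u$ and $\|f\|\le1$. Also $h^2m\varrho^d\gtrapprox\eta^2$, so (3.3) holds for $C_1$ large. Lemma 3.7 gives a scale with
$$
\varepsilon_k<\sqrt\eta,\qquad n\varepsilon_k^d\gtrapprox1.\tag{3.4}
$$

*Step 2: the holes force further scales.* Let $\eta\ell^{C_2}\le r\le\sqrt\eta$, with $C_2=C_2(d)$ large. Then $M_\eta(r)\ge r^{2-d}\ell^{2C_2}$. Choose $j$ so that $m=2^{dj}$ satisfies $m\le M_\eta(r)<2^dm$. Then $j_0\le j\le C\ell$. Since $m\le r^{-D}$, we have $R_j\ge c\ell^{-3}r$.

For $d\ge3$ we have $b_j^{d-2}\le C/m$, and for $d=2$ we have $b_j\le2e^{-m}$. In both cases $b_j\le\varrho\tau/\ell$ if $C_2$ is large. The cubes $Q_a$, $a\in Z_j$, are therefore disjoint and satisfy $|Q_a\setminus\Omega_D|\le\kappa\varrho^d/2$.

Take $u=G1$ and apply Lemma 3.8. The function $v_a+|x-a|^2/(2d)$ is harmonic, and $\varrho/R_j\le C\ell^{-2}$. So on $Q_a$, the function $v_a$ is a polynomial of degree at most $\ell$ up to a negligible error. Moreover,
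$$
(\Phi*\nu_a)(a+\varrho z)=|\nu_a|\,\varrho^{2-d}\,U_a(z)+\text{constant},
$$
where $U_a$ is the potential of a probability measure supported in $\{|z|\le\tau/2\}$. This is a spike, because $\Phi(3\tau/2)-\Phi(5\tau/2)\ge c$. With $h=cq_j\varrho^{2-d}$,
$$
h^2m\varrho^d\gtrapprox m^{-1}r^{4-d}\ge\eta^2 .
$$
Thus (3.3) holds, and Lemma 3.7 gives a scale with
$$
\varepsilon_k<r,\qquad n\varepsilon_k^d\gtrapprox r^dM_\eta(r).\tag{3.5}
$$

*Step 3: counting the scales.* Define $\gamma$ by $\eta^{-\gamma}=\ell^{C_3}n$, where $\ell^{C_3}$ dominates the factors hidden in (3.4) and (3.5). Let $\rho_k=\eta^{t_k}$ as in (3.2).

By (3.4), the interval $[\rho_1,\sqrt\eta)$ contains a scale. In particular, $\gamma>d/2$. By (3.5), the interval $[\rho_{k+1},\rho_k)$ contains a scale whenever $\rho_k\ge\eta\ell^{C_2}$. These intervals are disjoint and there are only $K$ scales, so $\rho_K<\eta\ell^{C_2}$.

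This means that $t_K>1-\vartheta$, where $\eta^{-\vartheta}=\ell^{C_2}$. By the remark after Definition 3.4, $\gamma+d\vartheta\ge\gamma_K$. Therefore $n\ge\ell^{-C_3-dC_2}\eta^{-\gamma_K}$. ∎

### 3.4. Selection of the number of scales

By Theorems 3.5 and 3.9, $\gamma_K$ is the exact worst-case exponent under Assumption 2.3. It remains to solve the recursion.

**Corollary 3.10.**

(i) *For $d\in\{2,3\}$, we have $\gamma_K=d/2$ if and only if $(d-D)(4/d)^{K-2}\ge d$. For $D=d-1$, the least such $K$ is $3$ if $d=2$ and $6$ if $d=3$.*

(ii) *For $D=d$, the exponent $\gamma_K$ is given by (1.3). It decreases strictly to $\gamma_\infty=\max\{d/2,d-2\}$.*

(iii) *If $d\neq4$, then $(1+o(1))\log\log(1/\delta)/|\log(d/4)|$ scales are necessary and sufficient for size $\lessapprox\delta^{-\gamma_\infty}$ on all open sets. If $d=4$, this size is reached if and only if $K\ge c\,\ell/\log\ell$ for some $c>0$.*

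*Proof.* (i) Take $\gamma=d/2$. Then $t_1=\frac12$ and $t_2=\frac12+\frac{d-D}{2d}$. Since $2d-D\le4$, the inequality $4t-2\ge(d-D)t$ holds for all $t\ge t_2$. Hence $t_K-\frac12=(4/d)^{K-2}\frac{d-D}{2d}$ for $K\ge2$. For $K=1$, both conditions fail.

(ii) For $D=d$ and $\gamma\ge d/2$, the recursion gives $t_K-\frac12=(\frac\gamma d-\frac12)\sum_{i=0}^{K-1}(4/d)^i$.

(iii) Both theorems are uniform in $K$, so the condition is $(\gamma_K-\gamma_\infty)\ell=O(\log\ell)$. By (1.3), $\gamma_K-\gamma_\infty\asymp e^{-K|\log(d/4)|}$ for $d\ne4$, and $\gamma_K-\gamma_\infty=2/K$ for $d=4$. ∎

The first values of $\gamma_K$ are listed below, rounded for $d=3$.

| $(d,D)$ | $K=1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| $(2,1)$ | 2 | 4/3 | 1 | 1 | 1 | 1 |
| $(2,2)$ | 2 | 4/3 | 8/7 | 16/15 | 32/31 | 64/63 |
| $(3,2)$ | 3 | 2.14 | 1.80 | 1.63 | 1.54 | 1.50 |
| $(3,3)$ | 3 | 2.14 | 1.86 | 1.73 | 1.66 | 1.61 |

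**Remark 3.11.** The recursion also places the scales. For $(d,D)=(2,1)$, up to logarithms, an optimal pair is $(\delta^{2/3},\delta)$ and an optimal triple is $(\delta^{1/2},\delta^{3/4},\delta)$. The proof of Theorem 3.9 counts only scales below $\sqrt\eta$. Hence, on $\Omega_D$, a pair of the form $(1,\varepsilon)$ has the same exponent $d$ as a single scale.

## 4. Comparison with Ridge Networks

We now turn to the shallow networks analyzed in [14],
$$
\phi(z)=\sum_{i=1}^na_i\tanh(w_i\cdot z+b_i),\qquad z=(x,y),\qquad|a_i|\le\delta^{-B}.\tag{4.1}
$$
The inner weights are unrestricted, so any number of scales is allowed. The upper bound below shares ridge directions among frequencies, in the spirit of [18]. The lower bound uses one frequency band of the ridgelet transform [5].

**Theorem 4.1.**

(i) *For every open $\Omega\subset Q$ and every measurable $A$ as in Section 2.3, some network (4.1) with $n\lessapprox\delta^{-d}$ has accuracy $\delta$.*

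(ii) *Fix $\epsilon_0>0$. For all small $\delta$ there is an open $\Omega\subset Q$ on which, for the Laplacian, every network (4.1) of accuracy $\delta$ has $n\ge\delta^{-d+\epsilon_0}$.*

*Proof of (i).* Regard $Q$ as a subset of the torus of period $2\pi$. For $\lambda=1,2,4,\dots$, let $\Pi_\lambda$ project onto the frequencies $\lambda/2<|\xi|_\infty\le\lambda$, with $\xi=0$ included in $\Pi_1$. The energy estimate gives $\|\Pi_\lambda G\Pi_{\lambda'}\|\le C/(\lambda\lambda')$. So the blocks with $\lambda\lambda'>\ell^2/\delta$ have total norm at most $C\delta/\ell$, and we drop them.

Each of the remaining $O(\ell^2)$ blocks has a kernel that is a sum of exponentials $e^{i\zeta\cdot z}$ with bounded coefficients. By symmetry assume $\lambda\ge\lambda'$. Group the nonzero $\zeta$ according to a coordinate of modulus greater than $\lambda/2$, chosen among the first $d$ if $\lambda>1$. Consider the first coordinate; the others are treated alike. Then $\zeta=\zeta_1(1,v)$, where
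$$
v\in[-2,2]^{d-1}\times[-2\lambda'/\lambda,\,2\lambda'/\lambda]^d .
$$
Divide this box into $O(\lambda^{d-1}\lambda'^d)$ cubes of side $1/\lambda$. On each cube, interpolate $v\mapsto e^{i\zeta_1(1,v)\cdot z}$ at the tensor Chebyshev nodes of degree $\ell$. For $z\in Q\times Q$ the error is at most $C^\ell/\ell!$, which is negligible. It remains to represent the functions $e^{i\omega s}$, where $s=\lambda(1,v_*)\cdot z$ for a node $v_*$, $|s|\le C\lambda$, and $\frac12\le|\omega|\le1$.

By Poisson summation, up to a negligible error,
$$
\ell^{-2}\sum_{b\in\ell^{-2}\mathbb Z,\ |b|\le C\lambda+\ell^2}e^{i\omega b}\tanh'(s-b)=\frac{\pi\omega}{\sinh(\pi\omega/2)}\,e^{i\omega s}.
$$
Integrating in $s$ expresses $e^{i\omega s}$ through a constant and $\lessapprox\lambda$ neurons that do not depend on $\omega$. The block thus needs $\lessapprox(\lambda\lambda')^d\lessapprox\delta^{-d}$ neurons, with polynomially bounded coefficients. Taking real parts completes the proof. ∎

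*Proof of (ii).* Divide $Q$ into cells $a+hQ$, where $h\asymp\sqrt{\ell\delta}$. Given signs $\sigma_a=\pm1$, let $\Omega_\sigma$ be the union of the open cells, where each cell with $\sigma_a=-1$ is cut along its $d$ midplanes. The Green's functions of $\Omega_\sigma$ and $\Omega_{-\sigma}$ differ by
$$
X=\sum_a\sigma_aJ_a,\qquad J_a(z)=h^{2-d}J\big((z-(a,a))/h\big),
$$
where $J$ is a fixed nonzero integrable function supported in $\overline Q\times\overline Q$.

Suppose that both domains admit networks of accuracy $\delta$ with at most $n\le\delta^{-d}$ neurons. Both have full measure in $Q$. So the difference $\phi$ of the two networks satisfies $\|X-\phi\|\le2\delta$ as an operator on $L^2(Q)$.

Fix $\chi_0\in C_c^\infty(Q)$ equal to $1$ on a ball, and put $\chi(z)=\chi_0(x)\chi_0(y)$. Fix a real nonzero $\beta\in C_c^\infty(1,2)$, and put $\Theta(s)=\int\beta(\rho)\rho^{d-1/2}e^{i\rho s}d\rho$. For $(\omega,s)\in S^{2d-1}\times\mathbb R$, define
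$$
TF(\omega,s)=h^{-d-1/2}\int\chi(z)F(z)\,\Theta\Big(\frac{s-\omega\cdot z}h\Big)dz .
$$
Plancherel's theorem in $s$ gives
$$
\int|TF(\omega,s)|^2ds=2\pi\int_0^\infty\beta(h\rho)^2\,|\widehat{\chi F}(\rho\omega)|^2\rho^{2d-1}d\rho .\tag{4.2}
$$

*Step 1: the transform of the error is small.* Let $F=X-\phi$. Applying this operator to $\chi_0e^{-i\xi'\cdot y}$ shows that $\int|\widehat{\chi F}(\xi,\xi')|^2d\xi\le C\delta^2$ for each $\xi'$. Integrate over $|\xi'|\le2/h$ and use (4.2). This gives
$$
\|T(X-\phi)\|^2\le Ch^{-d}\delta^2\le Ch^{4-d}/\ell^2 .\tag{4.3}
$$

*Step 2: for some signs, $TX$ is spread out.* Write $\omega=(\omega',\omega'')$, and let $\Gamma=\{(\omega,s):|\omega'+\omega''|\ge\frac12\}$. Choose the signs independently and uniformly at random, and put $Y=h^{d/2-2}|TX|$. Since $\|J_a\|_{L^1}=Ch^{d+2}$,
$$
|TJ_a(\omega,s)|\le Ch^{3/2}\big(1+|s-(\omega'+\omega'')\cdot a|/h\big)^{-2}.
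$$
A slab of width $h$ contains $O(h^{1-d})$ of the points $a$. Hence $\mathbb EY^2\le C$ on $\Gamma$, and therefore $\mathbb EY^4\le3(\mathbb EY^2)^2\le C\,\mathbb EY^2$ there.

For each of the $\asymp h^{-d}$ cells on which $\chi_0=1$, (4.2) gives $\int_\Gamma|TJ_a|^2=ch^4$. Here $c>0$ because $\hat J$ is a nonzero entire function. Thus $\int_\Gamma\mathbb EY^2\ge c$. Since $\min(Y^2,N)\ge Y^2-Y^4/N$, we can fix a large constant $N$ and signs $\sigma$ such that
$$
\int_\Gamma\min(Y^2,N)\ge c.\tag{4.4}
$$

*Step 3: $T\phi$ is concentrated.* Let $R=\delta^{-\epsilon_0/(4d)}$, where we may assume $\epsilon_0<1$. The function $\Theta$ has Schwartz antiderivatives of all orders, so we may integrate by parts repeatedly. In particular, a constant neuron has a negligible transform. Consider $\tanh(w\cdot z+b)$ with $w\ne0$, and put $e=w/|w|$.

Suppose first that $\omega$ is at distance at least $hR$ from both $e$ and $-e$. Choose a unit vector $v\perp e$ with $|v\cdot\omega|\ge chR$, and integrate by parts along $v$. The derivatives fall only on $\chi$, and each step gains a factor $C/R$. The transform is therefore negligible.

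Suppose next that $|\omega-e|<hR$ and $|s+b/|w||\ge ChR$. Up to a negligible error, we may insert a smooth cutoff to the slab $|s-\omega\cdot z|\le2hR$. On the part of this slab in $Q\times Q$ we have $|e\cdot z+b/|w||\ge hR$. There the $j$th derivatives of the neuron are at most $C_j(hR)^{-j}$, whatever the value of $|w|$. Integration by parts along $\omega$ again gains a factor $R^{-1}$ at each step. The case of $\omega$ near $-e$ is symmetric.

For $|s|\ge C$, the decay of $\Theta$ gives a negligible tail. Hence $T\phi$ has negligible $L^2$ norm outside a set $E$ of measure at most $Cn(hR)^{2d}$.

By (4.3), $\int_{\Gamma\setminus E}Y^2\le C/\ell^2$. Then (4.4) gives $N|E|\ge c/2$, and so $n\ge c(hR)^{-2d}\ge\delta^{-d+\epsilon_0}$. One of $\Omega_\sigma$ and $\Omega_{-\sigma}$ is the required domain. ∎

## 5. Conclusion

We have determined how the worst-case size of a localized multiscale network for a Green's function depends on its number of scales. In dimensions two and three, two scales attain the optimal size on Lipschitz domains. On rougher domains each further scale lowers the exponent by an explicit amount, and the box dimension of the boundary determines when the gain stops. On general open sets these gains depend on localization, since shallow tanh networks remain at the one-scale exponent $d$.

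The results concern the existence of networks and do not address training. The lower bounds assume polynomially bounded output weights, and we do not know whether this assumption can be removed. The sharp logarithmic factors also remain open, as does the best exponent for a given individual domain.
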